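\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{Continual Finite-Sum Minimization with Nested Proxy Functions:\\ Faster Rates and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual finite-sum minimization asks for an $\eps$-minimizer of every prefix average of $n$ smooth functions. For strongly convex prefixes, the method CSVRG uses $\widetilde\cO(n\eps^{-1/3}+\eps^{-1/2})$ gradients. The known lower bound only excludes $\cO(n\eps^{-\alpha})$ for $\alpha<1/4$, and only for a restricted class of methods. We determine the complexity up to logarithmic factors. First, we nest proxy functions, similar to those of Jiang and Stich, across time scales. The resulting algorithm uses $\widetilde\cO(\min\{n^2,\sqrt{n/\eps},1/\eps\})$ gradients for strongly convex problems and $\widetilde\cO(\min\{n^{3/2}/\sqrt\eps,1/\eps^2\})$ for general convex problems. Second, we prove matching lower bounds for all randomized algorithms, even those that may query every function from the start. The bounds also match in the smoothness, strong convexity and Lipschitz constants and in the diameter. The optimal exponent is therefore $\alpha=1/3$, but the rate of CSVRG is tight only near $\eps=n^{-3}$. The same arguments give the amortized complexity of maintaining a minimizer while data points are replaced.
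\end{abstract}

\section{Introduction}
Variance reduction minimizes an average of $n$ smooth convex functions with condition number $\kappa$ using $\widetilde\cO(n+\sqrt{n\kappa})$ gradient evaluations \cite{katyusha,varag}. This guarantee concerns a fixed data set. When data keep arriving, one wants a model that fits everything seen so far, at all times. Mavrothalassitis, Skoulakis, Dadi and Cevher \cite{csvrg} call this task \emph{continual finite-sum minimization}: for every $t\le n$, return an $\eps$-minimizer of $\frac1t\sum_{i\le t}f_i$.

Treating the prefixes separately is expensive. Under strong convexity it costs $\cO(n/\eps)$ gradients with SGD and $\widetilde\cO(n^2)$ with variance reduction. The method CSVRG \cite{csvrg} shares each full gradient among many prefixes and needs $\widetilde\cO(n\eps^{-1/3}+\eps^{-1/2})$. The same paper shows that no method in a class it calls natural achieves $\cO(n\eps^{-\alpha})$ with $\alpha<1/4$. This leaves open the right exponent, the joint dependence on $n$ and $\eps$, and the role of the condition number. We know of no later work that closes these gaps, or that gives tight bounds without strong convexity.

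Our gradient estimates can be written in terms of the proxy function of Jiang and Stich \cite{js}. They observe that a linear shift of each component turns a convex finite sum into an interpolated one, and they approximate this shift using an anchor point. The noise of the resulting proxy is controlled by \emph{function-value gaps}, and the anchor can be refreshed with a frequency that decreases like $1/t$. Both properties suit the continual problem. The minimizers of two nearby prefixes can be far apart, but each is nearly optimal for the other prefix. Moreover, the $t$-th arrival changes the objective by only $\cO(1/t)$. We show that a hierarchy of such proxies, each supplying the shift for the next, is optimal up to logarithmic factors.

\subsection{Main contributions}
Table~\ref{tab} compares our results with earlier ones.
\begin{itemize}
\item In Section~\ref{sec:upper}, we propose ProxyTree, an online method that stores logarithmically many vectors. For strongly convex problems it lowers the cost from $\widetilde\cO(n^{4/3})$ to $\widetilde\cO(n)$ at $\eps=1/n$, and from $\widetilde\cO(n^{5/3})$ to $\widetilde\cO(n^{3/2})$ at $\eps=1/n^2$. For general convex problems it solves all prefixes with $\widetilde\cO(1/\eps^2)$ gradients, the order that SGD needs for one prefix.
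\item In Section~\ref{sec:lower}, we prove a lower bound for arbitrary randomized algorithms that matches the upper bound in all problem parameters, up to logarithmic factors. It raises the exponent $1/4$ of \cite{csvrg} to the optimal value $1/3$.
\item Both bounds extend to a data set of size $n$ whose points are replaced one at a time. For $\kappa\le n$, tracking the minimizer at the scale of one point's influence costs $\widetilde\Theta(\sqrt{n\kappa})$ gradients per replacement. The additive $n$ of the static complexity disappears.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Method or bound & strongly convex & convex\\
\midrule
SGD on each prefix & $n/\eps$ & $n/\eps^2$\\
Varag \cite{varag} on each prefix & $n^2$ & $n^2+n^{3/2}/\sqrt\eps$\\
CSVRG \cite{csvrg} & $n\eps^{-1/3}+\eps^{-1/2}$ & --\\
Lower bound, natural methods \cite{csvrg} & not $n\eps^{-\alpha}$ for $\alpha<1/4$ & --\\
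\midrule
ProxyTree (this work) & $\min\{n^2,\sqrt{n/\eps},1/\eps\}$ & $\min\{n^{3/2}/\sqrt\eps,1/\eps^2\}$\\
Lower bound, all methods (this work) & $\min\{n^2,\sqrt{n/\eps},1/\eps\}$ & $\min\{n^{3/2}/\sqrt\eps,1/\eps^2\}$\\
\bottomrule
\end{tabular}
\caption{Total number of gradients needed for expected error $\eps$ on each of the $n$ prefixes. Logarithms and problem constants are suppressed. Equation~\eqref{eq:C} gives the full dependence.}
\label{tab}
\end{table}

\subsection{More related work}
For a single smooth convex finite sum, accelerated variance reduction \cite{katyusha,varag,vrada} matches the lower bounds of Woodworth and Srebro \cite{ws} up to logarithmic factors. Methods with adaptive stepsizes appear in \cite{js,rjs}. Daneshmand et al.\ \cite{dyna} let the sample grow during optimization, but they assume i.i.d.\ data and aim at statistical accuracy. In the work of Neel et al.\ \cite{d2d} on data deletion, the basic method takes full gradient steps after each update. Jiang, Peng and Weinstein \cite{jpw} study the running time of dynamic least squares.

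Several ingredients of our proofs are known. Bounding the variance by function-value gaps goes back to \cite{svrg,xz}, and inexact anchor gradients are used in \cite{frostig,scsg}. Recursive gradient estimates are due to \cite{sarah,spider}. For a fixed objective, they were arranged in nested loops by Zhou et al.\ \cite{snvrg} and on a binary tree by Asi et al.\ \cite{afkt}. Those two analyses bound the variance by the distance between anchors, which need not be small here. Our hard instance uses Nemirovski's function \cite{ny}, local smoothing \cite{gn} and random hidden directions \cite{ws}. Its new feature is a set of gates that let the same components hold many independent hard problems.

\section{Problem setup and background}
\subsection{Notations}\label{sec:notation}
Let $\cX\subset\mathbb R^d$ be compact and convex with diameter at most $D$, and let $\Pi_\cX$ be the projection onto it. The components $f_i:\mathbb R^d\to\mathbb R$ are convex and $L$-smooth, and $\|\nabla f_i\|\le G$ on $\cX$. Every prefix average
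\[
g_t=\frac1t\sum_{i=1}^t f_i,\qquad t=1,\dots,n,
\]
is $\mu$-strongly convex on $\cX$, where $0\le\mu\le L$ and $n\ge2$. We assume $G\le LD$. This is no restriction if, for instance, each $f_i$ has a global minimizer in $\cX$. We write $x_t^\star$ for a minimizer of $g_t$ over $\cX$, and $\Delta_t(x)=g_t(x)-g_t(x_t^\star)$.

A \emph{query} $(i,x)$ with $x\in\cX$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm is \emph{$\eps$-accurate} if on every instance it outputs $x_1,\dots,x_n\in\cX$ with $\max_t\E\Delta_t(x_t)\le\eps$. It is \emph{online} if it outputs $x_t$ before querying any component that arrives after time $t$.

The complexity depends on $n$ and on three dimensionless numbers:
\[
\kappa=\frac L\lambda,\qquad m=\frac G{\sqrt{\lambda\eps}},\qquad R=D\sqrt{\frac\lambda\eps},\qquad\text{where }\lambda=\max\Bigl\{\mu,\frac\eps{D^2}\Bigr\}.
\]
If $m<1$, every point is $\eps$-optimal, so we assume $m\ge1$. Then $\kappa\ge1$, $R\ge1$ and $m\le\kappa R$. We put $\Lambda=\log(3\kappa R)$ and define
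\begin{equation}\label{eq:C}
\sS=\min\{n+\sqrt{n\kappa},\ m^2\},\qquad
\sC=\min\bigl\{n\sS,\ m\sS,\ m\sqrt{\kappa\sS},\ m\kappa R\bigr\}.
\end{equation}
Known methods solve one prefix with $\cO(\Lambda\sS)$ queries (Lemma~\ref{lem:static}). We will show that solving all prefixes takes $\widetilde\Theta(\sC)$ queries.

\textbf{Normalization.} Replacing $f_i(x)$ by $\eps^{-1}f_i(\sqrt{\eps/\lambda}\,x)$ turns $(L,G,D,\mu,\eps)$ into $(\kappa,m,R,\mu/\lambda,1)$. If $\mu<\lambda$, then $R=1$. In that case we add $\frac12\|x-x_0\|^2$ to every component, for some $x_0\in\cX$. This changes every gap by at most $1/2$ and increases $\kappa$ and $m$ by one, which changes $\sC$ by at most a constant factor. For the upper bound it thus suffices to reach accuracy $1/2$ under the following assumption.
\begin{itemize}
\item[(N)] The components are convex, $\kappa$-smooth, and satisfy $\|\nabla f_i\|\le m$ on $\cX$. Each $g_t$ is $1$-strongly convex on $\cX$, the diameter is at most $R$, and $\kappa,m,R\ge1$ with $m\le\kappa R$.
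\end{itemize}

\textbf{General weights.} Our algorithm handles any fixed sequence of probability vectors $\pi_1,\dots,\pi_T$, each supported on at most $n$ indices, with $g_t=\sum_i\pi_t(i)f_i$. A component may be queried at any time after it first receives positive weight. We write
\[
V=\sum_{t=2}^T\|\pi_t-\pi_{t-1}\|_1 .
\]
For prefixes, $T=n$ and $\|\pi_t-\pi_{t-1}\|_1=2/t$, so $V\le2\ln n$.

\subsection{Variance reduction with proxy functions}
The shifted components $f_i(x)-\lin{\nabla f_i(x_t^\star),x}$ are all minimized at $x_t^\star$, so they satisfy the interpolation condition. Since $x_t^\star$ is unknown, Jiang and Stich \cite{js} shift at an anchor $w$ instead. Apart from a proximal term, their proxy is
\begin{equation}\label{eq:proxy}
F_i^{w,v}(x)=f_i(x)+\lin{v-\nabla f_i(w),x},
\end{equation}
where $v$ is the full gradient at $w$. The quality of an anchor is measured by the following standard bound \cite{svrg,xz}.

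\begin{lemma}[Variance]\label{lem:var}
Under (N), for all $x,w\in\cX$,
\[
\E_{i\sim\pi_t}\|\nabla f_i(x)-\nabla f_i(w)\|^2\le4\kappa\bigl(\Delta_t(x)+\Delta_t(w)\bigr).
\]
\end{lemma}

\section{Continual minimization with nested proxy functions}\label{sec:upper}
This section presents the algorithm and its guarantees. Auxiliary results are collected in Appendix~\ref{app:prelim}, and omitted proofs are in Appendix~\ref{app:proofs}.

\subsection{Algorithm design: proxies without full gradients}
The design rests on two observations. The first is that an old solution remains a good anchor for a while. Define $\omega(k)=k\min\{k,R\}$.

\begin{lemma}[Drift]\label{lem:drift}
Under (N), if $g_t-g_s$ is $k$-Lipschitz on $\cX$, then $\Delta_t(x)\le2\Delta_s(x)+\omega(k)$ for all $x\in\cX$.
\end{lemma}

The second is that $v$ in \eqref{eq:proxy} need not be exact, because an error in $v$ only tilts the objective by a linear function. Algorithm~\ref{alg:sgd} runs SGD on such a proxy.

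\begin{algorithm}[ht]
\caption{ProxySGD$(\pi,w,v,q)$}\label{alg:sgd}
\begin{algorithmic}[1]
\State set $\eta=1/(64\kappa q)$, $B=\lceil\ln(9q)/\eta\rceil$ and $y_0=w$
\For{$j=0$ to $B-1$}
\State sample $i_j\sim\pi$ and set $y_{j+1}=\Pi_\cX\bigl(y_j-\eta\nabla F^{w,v}_{i_j}(y_j)\bigr)$
\EndFor
\State \Return the average of $y_1,\dots,y_B$ with weights proportional to $(1-\eta)^{B-j}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Inexact proxy]\label{lem:sgd}
Assume (N), and let $w\in\cX$, $v\in\mathbb R^d$ and $q\ge1$. ProxySGD$(\pi_t,w,v,q)$ makes $\cO(\kappa q\log(9q))$ queries, and its output $x$ satisfies
\[
\E\Delta_t(x)\le\frac{\Delta_t(w)}q+4\|v-\nabla g_t(w)\|^2 .
\]
\end{lemma}

A minibatch gradient of the same proxy at the output $x$ estimates $\nabla g_t(x)$. Hence $x$ can serve as the anchor of a new proxy, and no full gradient is needed. Errors add up along such a chain of proxies, so we arrange the anchors in a tree of small depth.

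\subsection{Algorithm and convergence}
Define the clock $\tau_t=m\sum_{s=2}^t\|\pi_s-\pi_{s-1}\|_1$, with $\tau_1=0$. For $s\le t$, the function $g_t-g_s$ is $(\tau_t-\tau_s)$-Lipschitz on $\cX$. The \emph{level} of a time $t\ge2$ is
\[
l(t)=\min\bigl\{l\in\mathbb Z,\ l\ge-1:\ \lfloor\tau_t/2^l\rfloor=\lfloor\tau_{t-1}/2^l\rfloor\bigr\},
\]
and $l(1)=\infty$. The \emph{parent} of $t\ge2$ is the earliest $s$ with $\lfloor\tau_s/2^{l(t)}\rfloor=\lfloor\tau_t/2^{l(t)}\rfloor$. Since dyadic intervals are nested, the parent satisfies
\begin{equation}\label{eq:tree}
s<t,\qquad \tau_t-\tau_s<2^{l(t)},\qquad l(s)>l(t).
\end{equation}
For prefixes, times of level at least $l\ge0$ occur near $t$ with frequency of order $\min\{1,m/(2^lt)\}$. Each level's schedule thus resembles the decreasing refresh schedule of \cite{js}.

\begin{algorithm}[ht]
\caption{ProxyTree}\label{alg:tree}
\begin{algorithmic}[1]
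\Require an integer depth $H\ge0$
\State set $\delta=1/(64(2H+1))$
\For{$t=1$ to $T$}
\State set $l=l(t)$ and, if $t\ge2$, let $s$ be the parent of $t$
\If{$l=-1$}
\State set $x_t=x_s$
\ElsIf{$l\ge H$}
\State compute $x_t$ with $\E\Delta_t(x_t)\le1/8$ by Lemma~\ref{lem:static}
\State let $v_t$ be $\nabla g_t(x_t)$ or its minibatch estimate of size $\lceil m^2/\delta\rceil$, whichever is cheaper
\Else
\State set $b=\lceil6\kappa\,\omega(2^l)/\delta\rceil$ and $\nu=\pi_t-\pi_s$
\State sample $i_1,\dots,i_b$ independently from $|\nu|/\|\nu\|_1$
\State $u=v_s+\frac{\|\nu\|_1}b\sum_{j=1}^b\operatorname{sign}(\nu(i_j))\nabla f_{i_j}(x_s)$\quad (if $\nu=0$, set $u=v_s$)
\State $x_t=\text{ProxySGD}\bigl(\pi_t,x_s,u,20\,\omega(2^l)\bigr)$
\State sample $i'_1,\dots,i'_b$ independently from $\pi_t$ and set $v_t=\frac1b\sum_{j=1}^b\nabla F^{x_s,u}_{i'_j}(x_t)$
\EndIf
\State output $x_t$
\EndFor
\end{algorithmic}
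\end{algorithm}

Algorithm~\ref{alg:tree} is online. It stores one pair $(x_s,v_s)$ for each of the scales $2^{-1},\dots,2^{H-1}$.

\begin{theorem}[General weights]\label{thm:tree}
Under (N), for every $H\ge0$, Algorithm~\ref{alg:tree} satisfies $\E\Delta_t(x_t)\le1/2$ for all $t$. Its number of queries is
\[
\cO\Bigl(H\,mV\kappa\sum_{l=0}^{H-1}\min\{2^l,R\}+(H+\Lambda)\,\sS\,\min\{T,\ 1+2^{1-H}mV\}\Bigr).
\]
\end{theorem}

\begin{corollary}[Upper bound]\label{cor:upper}
After normalization and with a suitable $H$, ProxyTree is $\eps$-accurate and makes
\begin{equation}\label{eq:upper}
\cO\Bigl(\Lambda^2\min\bigl\{T\sS,\ (1+V)\,m\min\{\sS,\sqrt{\kappa\sS},\kappa R\}\bigr\}\Bigr)
\end{equation}
queries. For continual finite-sum minimization this is $\cO(\sC\,\Lambda^2\log n)$.
\end{corollary}
\begin{proof}
We consider three depths, all of which are $\cO(\Lambda)$ because $\sS\le m^2$ and $m\le\kappa R$. The choice $H=0$ costs $\cO(\Lambda\sS\min\{T,1+mV\})$. The term $\sqrt{\kappa\sS}$ matters only if $\sS>\kappa$. Then $H=\lceil\frac12\log_2(\sS/\kappa)\rceil$ costs $\cO(\Lambda(\sS+mV\sqrt{\kappa\sS}))$, and $\sS\le m\sqrt{\kappa\sS}$. Finally, $H=\lceil\log_2m\rceil$ costs $\cO(\Lambda^2mV\kappa R+\Lambda(1+V)\sS)$, and $\sS\le m\kappa R$. The best of the three gives \eqref{eq:upper}.
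\end{proof}

\begin{remark}[Non-convex components]
Individual convexity is used only in Lemmas~\ref{lem:var} and~\ref{lem:static}. Without it, Lemma~\ref{lem:var} holds with $\kappa^2$ in place of $\kappa$, since $\|x-w\|^2\le4(\Delta_t(x)+\Delta_t(w))$. In Lemma~\ref{lem:static}, projected gradient descent can replace Varag at cost $\cO(n\kappa\Lambda)$. For fixed $L,G,D$ and $\mu>0$, the upper bound in Table~\ref{tab} therefore needs only smooth components and strongly convex prefixes.
\end{remark}

\textbf{Discussion.} Suppose that $\kappa\le n\le m^2$ and $m\le n$, and that $R$ is large. While the data set doubles, the solution must be updated about $m$ times. An update from an anchor of age $k$ on the clock costs about $\kappa k^2$. With one anchor, refreshed after every $k$ updates, the amortized cost per update is $n/k+\kappa k^2$. This is at best $n^{2/3}\kappa^{1/3}$. In the tree, only a $1/k$ fraction of the updates use an anchor of age $k$. The cost becomes $n/k+\kappa k$, whose minimum has order $\sqrt{n\kappa}$.

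\section{Matching lower bounds}\label{sec:lower}
\subsection{Instance design: many hard problems in one data set}
The early components hide $P$ independent problems, each of which requires the discovery of about $\sS$ random directions. Problem $p$ is inactive unless a gate coordinate $z_p$ is large. The domain is a ball in which at most one gate can be open, so a query makes progress on at most one problem.

The later components are linear. They arrive in $P$ batches, and batch $p$ moves the minimizer from gate $p-1$ to gate $p$. In normalized units, opening a gate takes a linear term with slope of order
\[
k=\max\{1,\sqrt{\sS/\kappa},\sS/(\kappa R)\}.
\]
Each arrival can contribute a slope of order $m/n$. We can therefore fit $P\asymp\min\{n,m/k\}$ batches, and $P\sS\asymp\sC$.

\subsection{Lower bound and optimal rates}
\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds whenever $\kappa,m\ge C_0$. In sufficiently large dimension, every $\eps$-accurate randomized algorithm, online or not, makes at least $c\,\sC$ queries in expectation on some instance.
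\end{theorem}

\begin{corollary}[Strongly convex and general convex]\label{cor:rates}
Fix $L,\mu,G,D$ with $G\le LD$ and $L\ge C_0\mu$. For all $n\ge2$ and all sufficiently small $\eps$, the complexity of continual finite-sum minimization is
\[
\widetilde\Theta\bigl(\min\{n^2,\sqrt{n/\eps},1/\eps\}\bigr)\quad\text{if }\mu>0,\qquad
\widetilde\Theta\bigl(\min\{n^{3/2}/\sqrt\eps,1/\eps^2\}\bigr)\quad\text{if }\mu=0.
\]
For $\mu>0$, a bound $\widetilde\cO(n\eps^{-\alpha})$ valid for all $n$ and small $\eps$ is achievable if and only if $\alpha\ge1/3$.
\end{corollary}
\begin{proof}
If $\mu>0$, then $\kappa\asymp1$, $m\asymp R\asymp\eps^{-1/2}$ and $\sS\asymp\min\{n,1/\eps\}$. Substituting in \eqref{eq:C} gives the first rate. If $\mu=0$, then $\kappa\asymp m\asymp1/\eps$ and $R=1$. For $n\le1/\eps$ we get $\sS\asymp\sqrt{n/\eps}\lesssim\kappa$ and $\sC\asymp n\sS$. For $n\ge1/\eps$ we get $\sS\gtrsim\kappa$ and $\sC\asymp m\kappa$. Finally,
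\[
\min\{n^2,\sqrt{n/\eps}\}\le(n^2)^{1/3}(\sqrt{n/\eps})^{2/3}=n\eps^{-1/3},
\]
and at $\eps=n^{-3}$ the lower bound has order $n^2=n\eps^{-1/3}$.
\end{proof}

We next consider a data set of $n$ components that undergoes $U$ \emph{replacements}. Each replacement removes one component and inserts another. An $\eps$-minimizer of the current average is required at every step, under the assumptions of Section~\ref{sec:notation}.

\begin{theorem}[Replacements]\label{thm:dyn}
If $\kappa,m\ge C_0$ and $U\ge n$, the optimal amortized number of queries per replacement is between $\Omega(\sC/n)$ and $\cO(\Lambda^2\sC/n)$. In particular, it is $\widetilde\Theta(\sqrt{nL/\mu})$ if $C_0\le L/\mu\le n$ and $\eps=G^2/(\mu n^2)$.
\end{theorem}

\textbf{Discussion.} The bounds show when sharing work between prefixes helps. If $\sS\lesssim\kappa$, then $\sC\asymp\min\{n,m\}\,\sS$. It is then optimal, up to logarithms, to solve from scratch whenever the objective has drifted enough. If $\sS\gg\kappa$ and $m\le n$, nested proxies save a factor of $\max\{\sqrt{\sS/\kappa},\sS/(\kappa R)\}$ over that strategy, and no method saves more, again up to logarithms.

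\section{Conclusion and future work}
We determined the complexity of continual finite-sum minimization up to a factor $\cO(\Lambda^2\log n)$, with and without strong convexity. Removing this factor remains open. Our lower bound needs high dimension and queries inside $\cX$. We have not optimized the constants or evaluated the method numerically. Unlike the methods of \cite{js}, ProxyTree needs the problem parameters as input. A clock driven by observed function-value gaps might remove this requirement and give better bounds for nearly interpolated data.

\appendix
\section{Technical preliminaries}\label{app:prelim}
\subsection{Basic facts}
A non-negative $\kappa$-smooth function $\phi$ on $\mathbb R^d$ satisfies $\|\nabla\phi\|^2\le2\kappa\phi$. Under (N), optimality of $x_t^\star$ and strong convexity give, for all $x\in\cX$,
\begin{equation}\label{eq:growth}
\lin{\nabla g_t(x_t^\star),x-x_t^\star}\ge0,\qquad\Delta_t(x)\ge\tfrac12\|x-x_t^\star\|^2 .
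\end{equation}

For a convex $\Gamma$-Lipschitz function $\psi$ and $M>0$, the Moreau envelope is
\[
\psi^M(x)=\min_y\bigl\{\psi(y)+\tfrac M2\|y-x\|^2\bigr\}.
\]
It is convex, $M$-smooth and $\Gamma$-Lipschitz. The minimizer $y$ satisfies $\nabla\psi^M(x)=M(x-y)$, so $\|y-x\|\le\Gamma/M$. The map $\psi\mapsto\psi^M$ preserves pointwise order, and it lowers an affine function with slope $v$ by $\|v\|^2/(2M)$.

\subsection{Useful lemmas}
\begin{lemma}[One objective]\label{lem:static}
Under (N), a point $x\in\cX$ with $\E\Delta_t(x)\le1/8$ can be found with $\cO(\Lambda\sS)$ queries.
\end{lemma}
\begin{proof}
We use the cheaper of two known methods. For a $1$-strongly convex objective and unbiased gradients of norm at most $m$, projected SGD with weighted averaging has expected error at most $2m^2/(B+1)$ after $B$ steps \cite{lsb}. This costs $\cO(m^2)$.

Varag \cite[Theorem 2]{varag} minimizes, over a closed convex set, a $1$-strongly convex average of $n'$ convex functions whose smoothness constants average to $\kappa$. It reaches expected error $\eps'$ with $\cO((n'+\sqrt{n'\kappa})\log(2+D_0/\eps'))$ gradients. Here $D_0$ is of the order of the initial gap plus $\kappa$ times the squared initial distance. We apply it to the functions $n'\pi_t(i)f_i$, where $n'\le n$ is the size of the support of $\pi_t$. Since $D_0=\cO(mR+\kappa R^2)=\cO(\kappa R^2)$, this costs $\cO(\Lambda(n+\sqrt{n\kappa}))$.
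\end{proof}

\begin{lemma}[Locality]\label{lem:local}
Let $\tilde\psi\le\psi$ be convex and $\Gamma$-Lipschitz. If they agree on the closed ball of radius $\Gamma/M$ around $x$, then $\tilde\psi^M$ and $\psi^M$ have the same value and gradient at $x$.
\end{lemma}
\begin{proof}
The minimizer defining $\tilde\psi^M(x)$ lies in this ball. There the two functions agree, and elsewhere $\psi\ge\tilde\psi$. Hence it is also the minimizer defining $\psi^M(x)$.
\end{proof}

\section{Proofs of main results}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:var}}
The function $\phi_i(x)=f_i(x)-f_i(x_t^\star)-\lin{\nabla f_i(x_t^\star),x-x_t^\star}$ is non-negative and $\kappa$-smooth. By \eqref{eq:growth}, $\E_{i\sim\pi_t}\phi_i\le\Delta_t$ on $\cX$. The claim follows by taking expectations in
\[
\|\nabla f_i(x)-\nabla f_i(w)\|^2\le2\|\nabla\phi_i(x)\|^2+2\|\nabla\phi_i(w)\|^2\le4\kappa\bigl(\phi_i(x)+\phi_i(w)\bigr).
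\]

\subsection{Proof of Lemma~\ref{lem:drift}}
The Lipschitz assumption gives
\[
\Delta_t(x)\le\Delta_s(x)-\Delta_s(x_t^\star)+k\|x-x_t^\star\|.
\]
The right-hand side is at most $\Delta_s(x)+kR$. By \eqref{eq:growth}, we also have $k\|y-x_s^\star\|\le k^2/2+\Delta_s(y)$ for every $y\in\cX$. Using this for $y=x$ and $y=x_t^\star$, together with the triangle inequality, bounds the right-hand side by $2\Delta_s(x)+k^2$.

\subsection{Proof of Lemma~\ref{lem:sgd}}
We drop the index $t$. Let $e=v-\nabla g(w)$ and $r_j=\|y_j-x^\star\|^2$, and write
\[
\nabla F^{w,v}_{i_j}(y_j)=\nabla g(y_j)+e+\xi_j .
\]
Given the past, $\xi_j$ has mean zero. By Lemma~\ref{lem:var}, its second moment is at most $4\kappa(\Delta(y_j)+\Delta(w))$. Smoothness and strong convexity imply
\[
\Delta(y_{j+1})\le\lin{\nabla g(y_j),y_{j+1}-x^\star}-\tfrac12r_j+\tfrac\kappa2\|y_{j+1}-y_j\|^2,
\]
and the optimality condition of the projection implies
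\[
\lin{\nabla g(y_j)+e+\xi_j,\,y_{j+1}-x^\star}\le\frac{r_j-r_{j+1}-\|y_{j+1}-y_j\|^2}{2\eta}.
\]
By Young's inequality and \eqref{eq:growth},
\[
-\lin{\xi_j,y_{j+1}-y_j}\le\eta\|\xi_j\|^2+\frac{\|y_{j+1}-y_j\|^2}{4\eta},\qquad
-\lin{e,y_{j+1}-x^\star}\le\|e\|^2+\tfrac12\Delta(y_{j+1}).
\]
We combine these four inequalities and use $\kappa/2\le1/(4\eta)$, $\E\lin{\xi_j,y_j-x^\star}=0$ and $4\eta\kappa=1/(16q)$. With $\rho=1-\eta$, we obtain
\[
\tfrac12\E\Delta(y_{j+1})\le\frac{\rho\,\E r_j-\E r_{j+1}}{2\eta}+\frac{\E\Delta(y_j)+\Delta(w)}{16q}+\|e\|^2 .
\]

Put $W=\sum_{j=1}^B\rho^{B-j}=(1-\rho^B)/\eta\ge1$ and $\Sigma=\sum_{j=1}^B\rho^{B-j}\E\Delta(y_j)$. Multiply the last display by $\rho^{B-1-j}$ and sum over $0\le j<B$. We have $r_0\le2\Delta(w)$ and $\sum_{j<B}\rho^{B-1-j}\E\Delta(y_j)\le\Delta(w)+2\Sigma$. Therefore
\[
\frac\Sigma2\le\frac{\rho^B}\eta\Delta(w)+\frac{\Sigma+W\Delta(w)}{8q}+W\|e\|^2 .
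\]
Since $q\ge1$ and $\rho^B\le1/(9q)$,
\[
\frac\Sigma{4W}\le\Bigl(\frac{\rho^B}{1-\rho^B}+\frac1{8q}\Bigr)\Delta(w)+\|e\|^2\le\frac{\Delta(w)}{4q}+\|e\|^2 .
\]
Jensen's inequality gives $\E\Delta(x)\le\Sigma/W$, which is the claim. The number of queries is $2B$.

\subsection{Proof of Theorem~\ref{thm:tree}}
\textbf{Accuracy.} Levels and parents are deterministic. Let $e_t=v_t-\nabla g_t(x_t)$. We show by induction on $t$ that, whenever $l(t)\ge0$,
\begin{equation}\label{eq:ind}
\E\Delta_t(x_t)\le\tfrac18,\qquad\E\|e_t\|^2\le\bigl(1+2\max\{H-l(t),0\}\bigr)\delta .
\end{equation}
If $l(t)\ge H$, which includes $t=1$, both bounds hold by construction.

Let $0\le l=l(t)<H$, let $s$ be the parent of $t$, and write $\omega=\omega(2^l)\ge1$. By \eqref{eq:tree}, the induction hypothesis applies to $s$ and gives $\E\|e_s\|^2\le(2(H-l)-1)\delta$. Lemma~\ref{lem:drift} gives
\[
\E\Delta_t(x_s)\le\tfrac14+\omega\le\tfrac54\omega .
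\]

Given the past, $u-v_s$ is an average of $b$ independent vectors with mean $\nabla g_t(x_s)-\nabla g_s(x_s)$. Each has norm at most $m\|\nu\|_1\le\min\{2^l,2m\}$. Since $m\le\kappa R$, the square of this bound is at most $2\kappa\omega$. Hence
\[
\E\|u-\nabla g_t(x_s)\|^2\le\E\|e_s\|^2+\frac{2\kappa\omega}b\le2(H-l)\delta\le\frac1{64}.
\]
Applying Lemma~\ref{lem:sgd} conditionally on $(x_s,u)$ with $q=20\omega$ yields $\E\Delta_t(x_t)\le\frac1{16}+\frac4{64}=\frac18$.

Given $(x_s,u,x_t)$, the error $e_t$ has mean $u-\nabla g_t(x_s)$. By Lemma~\ref{lem:var}, its conditional variance has expectation at most $4\kappa(\frac18+\frac54\omega)/b\le\delta$. Thus $\E\|e_t\|^2\le(2(H-l)+1)\delta$, which proves \eqref{eq:ind}.

If $l(t)=-1$, the parent satisfies \eqref{eq:ind}. Lemma~\ref{lem:drift} with $k=1/2$ then gives $\E\Delta_t(x_t)\le\frac14+\frac14$.

\textbf{Cost.} If $t\ge2$ and $l(t)\ge l\ge0$, then $\lfloor\tau_t/2^{l-1}\rfloor>\lfloor\tau_{t-1}/2^{l-1}\rfloor$. Since $\tau_T=mV$, there are at most $2^{1-l}mV$ such times. A time of level $0\le l<H$ costs $\cO(H\kappa\,\omega(2^l))$ queries, because $1/\delta=\cO(H)$ and $\omega(2^l)\le4^H$. A time of level at least $H$ costs $\cO((H+\Lambda)\sS)$, and a time of level $-1$ costs nothing. Summing over the levels proves the theorem.

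\subsection{Proof of Theorem~\ref{thm:lower}}
We first prove a version with loose constants and then rescale.

\begin{lemma}\label{lem:hard}
Let $n\ge2$ and $\kappa,m,R\ge1$ with $m\le\kappa R$, and define $\sC$ by \eqref{eq:C}. There is a random instance on a ball of diameter at most $9R$ with the following properties. Its components are convex and $257\kappa$-smooth, their gradients have norm at most $9m$ on the ball, and its prefixes are $\frac14$-strongly convex. Every algorithm that makes at most $\sC/1024$ queries in expectation has $\max_t\E\Delta_t(x_t)\ge1/32$.
\end{lemma}

\begin{proof}
\textbf{Step 1: parameters.} Set
\[
N=\lfloor\min\{n/2,m^2\}\rfloor,\qquad K=\max\bigl\{1,\lfloor\min\{\sqrt{\kappa/N},m^2/N\}\rfloor\bigr\},\qquad Q=NK .
\]
We claim that
\begin{equation}\label{eq:Q}
\sS/8\le Q\le m^2,\qquad Q(K-1)\le\kappa .
\end{equation}
The two upper bounds follow from the definitions. If $m^2\le n/2$, then $Q\ge N\ge m^2/2$. Otherwise $N\ge n/4$, and $Q\ge\max\{N,\frac12\min\{\sqrt{N\kappa},m^2\}\}\ge\sS/8$.

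Next define
\[
k=\max\Bigl\{1,\sqrt{\frac Q\kappa},\frac Q{\kappa R}\Bigr\},\qquad
r=\min\Bigl\{R,\max\Bigl\{1,\sqrt{\frac Q\kappa}\Bigr\}\Bigr\},
\]
\[
\theta=\frac1{\sqrt Q},\qquad\beta=\frac{\sqrt Q}{16\kappa},\qquad a=\frac{\theta+2\beta}r,\qquad\gamma=\sqrt Q\,a+4r,\qquad M=256\kappa .
\]
From $\sqrt Q\le m\le\kappa R$ we get $1\le r\le k\le m$. Either $r=R$ or $r\ge\sqrt{Q/\kappa}$. In both cases $\sqrt Q\le\kappa r$ and $Q/(\kappa r)\le k$. Consequently,
\[
a\le\frac98,\qquad\gamma=\frac1r+\frac Q{8\kappa r}+4r\le6k .
\]

Let $n_0$ be the largest multiple of $N$ not exceeding $n/2$, so that $n_0\ge n/4$. The batch length is $J=\lceil n_0k/m\rceil\le n_0$, and the number of batches is $P=\lfloor n_0/J\rfloor\ge\frac14\min\{n_0,m/k\}$. By \eqref{eq:Q},
\begin{equation}\label{eq:PQ}
Q\min\{n,m/k\}=\min\{nQ,mQ,m\sqrt{\kappa Q},m\kappa R\}\ge\frac\sC8,\qquad\text{so}\qquad PQ\ge\frac\sC{128}.
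\end{equation}

\textbf{Step 2: the instance.} The space has $P$ gate coordinates $z_p=\lin{\mathbf e_p,x}$. It also has a separate block of $d'$ coordinates for each triple $(p,i,j)\in[P]\times[N]\times[K]$. The vector $u_{p,i,j}$ is supported on its block, where its entries are independent and uniform in $\{\pm1/\sqrt{d'}\}$. These vectors are independent, and together with the $\mathbf e_p$ they are orthonormal.

Let $\cX=\{x:\|x\|^2\le17r^2\}$, whose diameter is at most $9R$. Call gate $p$ \emph{open} at $x$ if $z_p>3r$. At most one gate is open at any $x\in\cX$. Define
\[
A_{p,i,j}(x)=a(z_p-3r)-\lin{u_{p,i,j},x}-j\beta,\qquad
\psi_i=\sqrt Q\,\max\Bigl\{0,\max_{p,j}A_{p,i,j}\Bigr\},\qquad h_i=\psi_i^M .
\]
We call $0$ and the functions $A_{p,i,j}$ the \emph{pieces} of $\psi_i$. Each piece is $2$-Lipschitz, so $\psi_i$ is $2\sqrt Q$-Lipschitz, and $2\sqrt Q/M=\beta/8$. Within distance $\beta/8$ of a point, the difference of two pieces changes by at most $\beta/2$. Lemma~\ref{lem:local} therefore gives the following rule.
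\begin{itemize}
\item[($*$)] Deleting pieces does not change $h_i(x)$ or $\nabla h_i(x)$, provided that at $x$ each deleted piece is at least $\beta/2$ below some retained piece.
\end{itemize}

The first $n_0$ components are the functions $h_i+\frac12\|x\|^2$, each repeated $n_0/N$ times. They are followed by batches $p=1,\dots,P$. Batch $p$ consists of $J$ copies of $\frac{n_0\gamma}J(z_{p-1}-z_p)$, where $z_0=0$. Any remaining components are zero.

All components are convex and $257\kappa$-smooth. On $\cX$, the gradients of the first $n_0$ have norm at most $2\sqrt Q+\sqrt{17}r\le9m$. Those of the others have norm at most $\sqrt2\,n_0\gamma/J\le9m$. All prefixes are $\frac14$-strongly convex because $n_0\ge n/4$. At time $t_p=n_0+pJ\le2n_0$,
\[
g_{t_p}=\frac{n_0}{t_p}\Phi_p,\qquad\text{where}\quad\Phi_p(x)=\frac1N\sum_{i=1}^Nh_i(x)+\frac12\|x\|^2-\gamma z_p .
\]

\textbf{Step 3: a good point must contain the hidden directions.} Let $x_p^\circ=4r\,\mathbf e_p+\theta\sum_{i,j}u_{p,i,j}$. Its squared norm is $16r^2+1$, so it lies in $\cX$. With $c_1=Q(1+a^2)/(2M)$, monotonicity of the envelope gives $h_i\ge\sqrt QA_{p,i,j}-c_1$ for all $j$. We average over $i$ and $j$, and use $j\le K$ and $\sqrt Q/Q=\theta$:
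\begin{equation}\label{eq:minor}
\frac1N\sum_ih_i(x)\ge\sqrt Q\,a(z_p-3r)-\theta\sum_{i,j}\lin{u_{p,i,j},x}-\sqrt Q\,K\beta-c_1 .
\end{equation}
By the choice of $\gamma$, this reads $\Phi_p(x)\ge\frac12\|x-x_p^\circ\|^2+c_2$ for a constant $c_2$.

At $x_p^\circ$ we have $A_{p,i,j}=(2-j)\beta$, and the pieces of the other gates are negative. So $A_{p,i,1}$ exceeds every other piece of $\psi_i$ by at least $\beta$. By ($*$), $h_i(x_p^\circ)=\sqrt Q\beta-c_1$. The slack in \eqref{eq:minor} at $x_p^\circ$ is thus $\sqrt Q(K-1)\beta$, which is at most $1/16$ by \eqref{eq:Q}. Hence $\Phi_p(x_p^\circ)\le c_2+1/16$, and
\begin{equation}\label{eq:gap}
\Phi_p(x)-\min_\cX\Phi_p\ge\tfrac12\|x-x_p^\circ\|^2-\tfrac1{16}.
\end{equation}

\textbf{Step 4: each query reveals at most one direction.} We run the algorithm, with the same random seed, against a simulated oracle. This oracle keeps counters $c_{p,i}$, initially zero, and we call $u_{p,i,j}$ \emph{revealed} if $j\le c_{p,i}$. It answers queries to linear components truthfully. On a query to $h_i+\frac12\|\cdot\|^2$ at $x$, it first increments $c_{p,i}$ if gate $p$ is open at $x$ and $c_{p,i}<K$. It then answers as if all pieces with unrevealed vectors had been deleted from $\psi_i$. We abort the simulated run if it attempts more than $PQ/2$ queries.

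In this run, each query, and the index of the vector it reveals, is determined by the seed and the vectors revealed earlier. Conditionally on the history, the unrevealed vectors therefore keep their original distribution. Let $\zeta=\min\{\beta/4,\theta/8\}$. Let $\mathcal E$ be the event that $|\lin{u,x}|\le\zeta$ in both of the following cases:
\begin{itemize}
\item $x$ is a query point and $u$ is unrevealed just before that query;
\item $x$ is an output and $u$ is never revealed.
\end{itemize}
By Hoeffding's inequality and a union bound,
\[
\Pr(\mathcal E^c)\le2(PQ+n)PQ\exp\bigl(-d'\zeta^2/(34r^2)\bigr).
\]
We choose $d'$ so large that this is at most $1/4$.

On $\mathcal E$, every simulated answer is correct. To see this, consider a deleted piece $A_{p,i,j}$ at a query point $x$. If gate $p$ is not open, then $A_{p,i,j}(x)\le\beta/4-\beta$, which is more than $\beta/2$ below the piece $0$. If gate $p$ is open, then $c_{p,i}$ has just been incremented to some $j'<j$. Both $u_{p,i,j'}$ and $u_{p,i,j}$ were unrevealed before the query, so $A_{p,i,j}(x)\le A_{p,i,j'}(x)-\beta/2$. In both cases ($*$) applies.

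\textbf{Step 5: conclusion.} By \eqref{eq:PQ}, the true run makes at most $PQ/8$ queries in expectation. By Markov's inequality, it makes at most $PQ/2$ with probability at least $3/4$. So with probability at least $1/2$, the event $\mathcal E$ holds, the two runs coincide to the end, and at least $PQ/2$ vectors are never revealed.

In that case each unrevealed vector $u_{p,i,j}$ contributes at least $(7\theta/8)^2\ge3/(4Q)$ to $\|x_{t_p}-x_p^\circ\|^2$. Thus $\frac1P\sum_p\|x_{t_p}-x_p^\circ\|^2\ge3/8$, and by \eqref{eq:gap} the gaps of the $\Phi_p$ average to at least $1/8$. Gaps are always non-negative, so
\begin{equation}\label{eq:final}
\frac1P\sum_{p=1}^P\E\bigl[\Phi_p(x_{t_p})-\min_\cX\Phi_p\bigr]\ge\frac1{16}.
\end{equation}
The lemma follows from $n_0/t_p\ge1/2$.
\end{proof}

We now prove the theorem with $C_0=2^{22}$. By the change of variables in Section~\ref{sec:notation}, we may assume that $(L,G,D,\eps)=(\kappa,m,R,1)$ and $\mu\le1$. Apply Lemma~\ref{lem:hard} with the parameters $(\kappa/C_0,m/C_0,R)$. They satisfy its hypotheses, and they reduce $\sC$ by a factor of at most $C_0^3$.

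Replace each $f_i(x)$ by $128f_i(9x)$ and the domain by $\cX/9$. The new domain has diameter at most $R$, and the prefixes are $1$-strongly convex. Since $128\cdot81\cdot257\le C_0$, the components are $\kappa$-smooth and their gradients have norm at most $m$ on the domain. An algorithm that makes at most $\sC/(1024\,C_0^3)$ expected queries on every instance has expected error at least $128/32>1$ at some time $t$. The same then holds for some fixed realization of the instance, so the algorithm is not $\eps$-accurate. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}}
Here $T=U+1$ and $V\le2U/n$. Since $U\ge n$, the bound \eqref{eq:upper} is $\cO(\Lambda^2\sC U/n)$.

For the lower bound, note that the derivation of \eqref{eq:final} is valid for any number $P$ of gates, as long as the algorithm makes at most $PQ/8$ queries in expectation. Take $P=\lfloor U/J\rfloor\ge\frac U{4n}\min\{n,m/k\}$. By \eqref{eq:PQ}, $PQ\ge\sC U/(32n)$.

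Start with the $n_0$ non-linear components of Step 2 and $n-n_0\ge J$ zero components, and fix $J$ of the latter positions. In batch $p$, replace the components in these positions, one at a time, by $-\frac{n_0\gamma}Jz_p$. Any remaining replacements exchange a linear component for a copy of itself. After batch $p$ the objective is $\frac{n_0}n\Phi_p$, with $n_0/n\ge1/4$. By \eqref{eq:final}, an algorithm with at most $PQ/8$ expected queries has expected error at least $1/64$ at some time. The rescaling above turns this into an error of at least $2$. Hence $\Omega(\sC U/n)$ queries are necessary.

Finally, let $C_0\le L/\mu\le n$ and $\eps=G^2/(\mu n^2)$. Then $G\le LD$ implies $\eps\le\mu D^2$. So $\lambda=\mu$, $m=n$, $\sS\asymp n$ and $\kappa R\ge n$. It follows that $\sC/n\asymp\sqrt{n\kappa}$. \qed

\end{document}
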